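\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[noadjust]{cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Decentralized Adaptive Manipulation of Rigid Bodies:
A Short Proof of a Corrected Tracking Theorem,
and a Counterexample to the Original}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the decentralized adaptive controller with which Culbertson, Slotine and Schwager steer a rigid payload of unknown inertia, held at unknown points, along a reference in $SE(3)$. Their main theorem asserts bounded signals and convergence to the reference from almost every initial condition. The second assertion is false as stated. We give a two-robot task, with unit gains and a uniformly spinning reference, in which an open set of initial conditions (with indefinite inertia estimates) leads to a limiting attitude error of $180^\circ$. We also prove a corrected theorem with a single Lyapunov function, for references that are bounded together with their first two derivatives. Under the original controller, all signals are bounded, the position and velocity errors vanish, and the attitude error tends to $0^\circ$ or $180^\circ$. An explicit inequality on the initial condition guarantees $0^\circ$. If the attitude term of the controller is multiplied by one scalar factor, singular at $180^\circ$, the same proof gives the full original conclusion: bounded signals and tracking whenever the initial attitude error is not $180^\circ$.
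\end{abstract}

\section{Introduction}
A team of robots carrying a heavy object seldom knows how the object's mass is distributed, or exactly where each member holds it. Culbertson, Slotine and Schwager \cite{CSS} let every robot adapt its own estimates of these quantities from a shared measurement of the object's motion. Their main result \cite[Theorem~2]{CSS} says that this keeps all signals bounded and achieves tracking from almost all initial conditions.

Their argument has three parts. One Lyapunov function shows that a composite error $s$ tends to zero. A second, analyzed with quaternions, shows that almost every motion confined to the surface $s=0$ converges exponentially. The two conclusions are then combined. This last step is not valid: a trajectory that only approaches the surface may approach its exceptional set, the attitudes that are wrong by a half-turn.

In this work we avoid the surface altogether. Expanding the square $|s|^2$ produces a cross term that is a total derivative, and moving it into the Lyapunov function bounds the pose and velocity errors directly. The reduced dynamics, the quaternions, the exponential rate and the passage from $s=0$ to $s\to0$ all become unnecessary.

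We do not prove \cite[Theorem~2]{CSS} as stated, because it is false in $SE(3)$; Theorem~\ref{thm:counter} is a counterexample that can be checked by hand. Under the standing assumptions of \cite{CSS} (positive definite gains, and a bounded reference with bounded derivatives), Theorem~\ref{thm:main} gives two replacements with one proof. Part (a) keeps the controller and recovers every conclusion except that the attitude error may tend to a half-turn, which an explicit inequality rules out. Part (b) keeps every conclusion and changes one scalar factor in the controller.

\section{Prior Work}
The controller of \cite{CSS} and the function $V$ used below descend from Slotine and Li \cite{SL}. The multi-agent structure and the adaptation of the grasp points are due to \cite{CSS}. The attitude part of the composite error comes from G\'omez Cort\'es, Casta\~nos and D\'avila \cite{GCD}, whose sliding-mode controller reaches its surface in finite time. Lopez and Slotine \cite{LS} study a discontinuous quaternion alternative.

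Closest to our proof are \cite{SOK} and \cite{EG}. Spong, Ortega and Kelly \cite{SOK} add a position term to the Slotine--Li function to absorb the cross term in $|s|^2$. This device is set aside in \cite{CSS} as depending on a linear composite error, but it only needs the pose term to be a gradient. Egeland and Godhavn \cite{EG} use the corresponding passivity property for adaptive attitude control with quaternions. The rescaled attitude error in Theorem~\ref{thm:main}(b) is twice the classical Gibbs vector, which appears in adaptive control in \cite{SD}. Its logarithmic potential is used by Tsiotras \cite{Ts} and, as a barrier, by Shao et al.\ \cite{Shao}. Regions of attraction that grow with a gain, as in Theorem~\ref{thm:main}(a), are familiar from Lee \cite{Lee}. We claim none of these devices as new, only their use to shorten and repair the argument of \cite{CSS}.

Krsti\'c \cite{Kr} and Townley \cite{To} showed that adaptive estimates can settle at values that would destabilize the desired equilibrium if frozen. In our counterexample, which to our knowledge is new, wrong estimates instead stabilize an undesired one.

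\section{Problem Statement}
\label{sec:problem}
A rigid body has mass $m>0$ and inertia $J_{cm}\succ0$ about its center of mass. In body coordinates, a measurement point lies at $r_p$ from the center of mass, and agent $i\in\{1,\dots,N\}$ is attached at $r_i$ from the measurement point. The pose is $q=(x,R)\in\mathbb R^3\times SO(3)$, where $x$ is the position of the measurement point. We write $\dot q=(\dot x,\omega)$, where $\dot R=\omega^\times R$ and $a^\times b=a\times b$.

The reference $q_d=(x_d,R_d)$ is of class $C^2$, and as in \cite{CSS} we assume throughout that $q_d,\dot q_d,\ddot q_d$ are bounded. The errors are
\[
\tilde x=x-x_d,\qquad E=R_d^TR,\qquad v=\dot q-\dot q_d=(\dot{\tilde x},\omega_e).
\]
The body \emph{tracks} the reference if $\tilde x\to0$, $E\to I$ and $v\to0$. An \emph{initial condition} consists of $q(0)$, $\dot q(0)$ and the agents' initial estimates.

\begin{problem}
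Decide whether the controller of \cite{CSS} keeps all signals bounded and tracks the reference from almost all initial conditions. If it does not, modify it so that it does.
\end{problem}

\section{Preliminaries}
\subsection{Attitude Errors on $SO(3)$}
Let $\theta\in[0,\pi]$ be the rotation angle of $E$, and define $p\in\mathbb R^3$ by $p^\times=\frac12(E-E^T)$. By Rodrigues' formula, $\tr E=1+2\cos\theta$ and $p=n\sin\theta$, where $n$ is the unit axis of $E$. The \emph{half-turns}, for which $\theta=\pi$, form a closed surface in $SO(3)$. Their complement is open, dense and of full measure.

Differentiating $E=R_d^TR$ and using $\tr(a^\times E)=-2a^Tp$ gives
\begin{equation}
\dot E=(R_d^T\omega_e)^\times E,\qquad \frac{d}{dt}\cos\theta=-\omega_e^TR_d\,p.
\label{eq:kin}
\end{equation}

\subsection{Two Classical Criteria}
We use Barbalat's lemma \cite[Ch.~4]{SLbook} in the following form: a square-integrable function on $[0,\infty)$ with bounded derivative tends to zero. The counterexample also uses Routh's criterion \cite[Ch.~XV]{Ga}: if the first column of the Routh array of a real polynomial is positive, then all its roots have negative real part.

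\section{Equations of Motion}
Put $c=mr_p$ and $J=J_{cm}+m(|r_p|^2I-r_pr_p^T)$, and let $h=Rc$ and $G=RJR^T$. When agent $i$ applies the wrench $\tau_i$, the model of \cite{CSS} is
\begin{equation}
H\ddot q+C\dot q+g=\sum_i M(r_i)\tau_i,
\label{eq:dyn}
\end{equation}
where
\begin{equation}
H=\begin{bmatrix}mI&h^\times\\-h^\times&G\end{bmatrix},\quad
C=\begin{bmatrix}0&\omega^\times h^\times\\-\omega^\times h^\times&\omega^\times G-(h\times\dot x)^\times\end{bmatrix},\quad
M(a)=\begin{bmatrix}I&0\\(Ra)^\times&I\end{bmatrix}.
\label{eq:HCM}
\end{equation}
The matrices $H$ and $C$ are linear in the vector $o$ of the ten inertial parameters, namely $m$, $c$ and the six distinct entries of $J$. The optional term $g(q)$ is smooth in $q$ and linear in $o$, to which further parameters may be appended for this purpose.

Block multiplication gives $M(a)M(b)=M(a+b)$. Moreover, $H$ is uniformly positive definite and $\dot H=C+C^T$; both facts are verified in the Appendix.

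\section{Decentralized Adaptive Tracking}
\subsection{Two Composite Errors}
For $\lambda>0$, define the pose error, composite error and reference velocity
\[
\varepsilon=(\tilde x,\ \kappa R_d\,p),\qquad s=(s_\ell,\sigma)=v+\lambda\varepsilon,\qquad \dot q_r=\dot q-s.
\]
We consider two choices of the scalar $\kappa$, each with a potential $\Psi\ge0$:
\[
\begin{array}{lll}
\text{original \cite{CSS}:}&\kappa=1,&\Psi=1-\cos\theta;\\[3pt]
\text{rescaled, for }\theta\ne\pi:\quad&\kappa=2/(1+\cos\theta),\quad&\Psi=2\log\kappa.
\end{array}
\]
In both cases \eqref{eq:kin} gives $\dot\Psi=\omega_e^T\kappa R_d\,p$. Expanding the squares therefore yields
\begin{equation}
|s|^2=|v|^2+\lambda^2|\varepsilon|^2+\lambda\frac{d}{dt}\big(|\tilde x|^2+2\Psi\big),
\qquad |s|^2\ge|\sigma|^2\ge2\lambda\dot\Psi.
\label{eq:square}
\end{equation}

\subsection{Control and Adaptation Laws}
Define the regressor $Y_o$ by the identity $Y_o\,o=H\ddot q_r+C\dot q_r+g$, required for all parameter vectors $o$. Agent $i$ holds estimates $\hat o_i$ of $o/N$ and $\hat r_i$ of $r_i$. Given symmetric positive definite gains $K_D,\Gamma_o,\Gamma_r$, the laws of \cite{CSS} are
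\begin{equation}
F_i=Y_o\hat o_i-K_Ds,\qquad \tau_i=M(-\hat r_i)F_i,\qquad
\dot{\hat o}_i=-\Gamma_oY_o^Ts,\qquad \dot{\hat r}_i=-\Gamma_rY_i^Ts.
\label{eq:laws}
\end{equation}
Here $Y_i\,a=(0,\,-(Ra)\times f_i)$, and $f_i$ is the force part of $F_i$.

Let $\tilde o_i=\hat o_i-o/N$ and $\tilde r_i=\hat r_i-r_i$. Then $M(r_i)\tau_i=M(-\tilde r_i)F_i=F_i+Y_i\tilde r_i$, so subtracting $Y_o\,o$ from \eqref{eq:dyn} gives
\begin{equation}
H\dot s+Cs+NK_Ds=\sum_i\big(Y_o\tilde o_i+Y_i\tilde r_i\big).
\label{eq:loop}
\end{equation}
Now differentiate
\[
V=\tfrac12s^THs+\tfrac12\sum_i\big(\tilde o_i^T\Gamma_o^{-1}\tilde o_i+\tilde r_i^T\Gamma_r^{-1}\tilde r_i\big).
\]
The term $\frac12s^T\dot Hs$ cancels $-s^TCs$, and the adaptation laws cancel the contribution of the right side of \eqref{eq:loop}. With $k>0$ the least eigenvalue of $NK_D$, what remains is
\begin{equation}
\dot V=-Ns^TK_Ds\le-k|s|^2.
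\label{eq:Vdot}
\end{equation}

\subsection{Boundedness and Convergence}
\begin{theorem}
\label{thm:main}
Apply the laws \eqref{eq:laws} to the system \eqref{eq:dyn}, with $q_d,\dot q_d,\ddot q_d$ bounded.
\begin{enumerate}
\item[(a)] With the original composite error and any initial condition, the solution exists for all $t\ge0$, all signals are bounded, $\tilde x,v,s\to0$, and $\theta$ tends to $0$ or to $\pi$. The body tracks the reference if
\begin{equation}
V(0)<2k\lambda\big(1+\cos\theta(0)\big).
\label{eq:region}
\end{equation}
\item[(b)] With the rescaled composite error and any initial condition having $\theta(0)\ne\pi$, the solution exists for all $t\ge0$, all signals are bounded, and the body tracks the reference.
\end{enumerate}
\end{theorem}

\begin{proof}
In either case let $W=V+k\lambda(|\tilde x|^2+2\Psi)\ge0$. By \eqref{eq:square} and \eqref{eq:Vdot},
\begin{equation}
\dot W\le-k\big(|v|^2+\lambda^2|\varepsilon|^2\big).
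\label{eq:Wdot}
\end{equation}
The bound $W\le W(0)$ confines the state $z=(\tilde x,E,s,\tilde o_i,\tilde r_i)$ to a compact set. In case (b) this set avoids the half-turns, because $\Psi\to\infty$ as $\theta\to\pi$. By \eqref{eq:kin}, \eqref{eq:laws} and \eqref{eq:loop}, every signal, including $\dot z$, $\dot\varepsilon$ and $\dot v=\dot s-\lambda\dot\varepsilon$, is a continuous function of $z$ and $(q_d,\dot q_d,\ddot q_d)$. Hence the solution exists for all time and all signals are bounded.

Integrating \eqref{eq:Wdot} shows that $v$ and $\varepsilon$ are square integrable. By Barbalat's lemma they tend to zero, and so do $s$, $\tilde x$ and $\kappa\sin\theta$. Since $\kappa\ge1$ and $\theta$ is continuous, $\theta$ tends to $0$ or $\pi$.

In case (b) we have already excluded $\pi$. In case (a), \eqref{eq:Vdot} and the inequality in \eqref{eq:square} show that $V+2k\lambda\Psi$ is nonincreasing. If $\theta\to\pi$, then $\Psi\to2$, so $V(0)+2k\lambda(1-\cos\theta(0))\ge4k\lambda$. This is the negation of \eqref{eq:region}.
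\end{proof}

The value $V(0)$ does not depend on $K_D$. Any given initial condition with $\theta(0)\ne\pi$ therefore satisfies \eqref{eq:region} once $k$ is large enough. Part (b) needs no condition on the size of the gains, and its exceptional set, $\tr E(0)=-1$, is the one proposed in \cite{CSS}. The price is that its bounds on the wrenches are not uniform as $\theta(0)\to\pi$.

For planar tasks, keep only the rows and columns of \eqref{eq:HCM} that belong to horizontal translation and rotation about the vertical. The properties of $H$, $C$ and $M$ used above are inherited, so Theorem~\ref{thm:main} holds in $SE(2)$ with the same proof.

\section{Failure of Almost Global Convergence}
We now show that the limit $\theta\to\pi$ in Theorem~\ref{thm:main}(a) can occur on an open set. Nothing in this section is needed for Theorem~\ref{thm:main}.

\subsection{Attracting Manifolds of Equilibria}
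We use a special case of the classical Lyapunov--Malkin theorem, and include its proof.

\begin{lemma}
\label{lem:LM}
Let the system $\dot\xi=X(\xi,\eta)$, $\dot\eta=Z(\xi,\eta)$ be smooth near the origin, with $X$ and $Z$ vanishing wherever $\xi=0$. Suppose all eigenvalues of $A=\partial_\xi X(0,0)$ have negative real part. Then every solution starting sufficiently near the origin stays near it, and $\xi\to0$.
\end{lemma}

\begin{proof}
Choose an inner product and $\mu>0$ with $\langle\xi,A\xi\rangle\le-2\mu|\xi|^2$. On a small ball about the origin, $|X-A\xi|\le\mu|\xi|$ and $|Z|\le L|\xi|$ for some $L$. While a solution remains in this ball, $|\xi(t)|\le e^{-\mu t}|\xi(0)|$ and $|\eta(t)-\eta(0)|\le L|\xi(0)|/\mu$. A solution starting close enough to the origin therefore never leaves.
\end{proof}

\subsection{A Spinning Payload}
Let $e_1,e_2,e_3$ be the standard basis. Two agents, attached at arbitrary points, are to spin a ball about $e_3$:
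\begin{equation}
\begin{gathered}
N=2,\quad m=2,\quad r_p=0,\quad J=2I,\quad g=0,\quad x_d=0,\quad R_d=\exp(te_3^\times),\\
\lambda=1,\quad K_D=I,\quad\Gamma_o=I,\quad\Gamma_r=I.
\end{gathered}
\label{eq:data}
\end{equation}
Each agent estimates the ten inertial parameters, so that $\hat o_i=(\hat m_i,\hat c_i,\hat J_i)$. Let $z_*$ be the state
\[
\begin{gathered}
\tilde x=0,\quad s=0,\quad E=E_*=\diag(1,-1,-1),\\
\hat r_i=r_i,\quad\hat m_i=1,\quad\hat c_1=-\hat c_2=e_1,\quad\hat J_i=\diag(1,-4,4).
\end{gathered}
\]

\begin{theorem}
\label{thm:counter}
For the task \eqref{eq:data}, under the laws \eqref{eq:laws} with the original composite error, every initial condition in some neighborhood of $z_*$ gives $\theta\to\pi$.
\end{theorem}

\begin{proof}
We make the system autonomous, find a manifold of equilibria through $z_*$, and check the hypothesis of Lemma~\ref{lem:LM}.

\emph{Step 1: The rotating frame.}
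Multiply every world-frame vector by $R_d^T$, keeping its name. This replaces $R$ by $E$, and replaces the time derivative of a world-frame vector by $\frac{d}{dt}+e_3^\times$. Put $u=s_\ell-\tilde x$ and $\nu=\sigma-p$. In this frame,
\[
\dot q=(u,\omega),\qquad\dot q_r=(-\tilde x,\omega_r),\qquad\ddot q_r=(-u,\alpha_r),
\]
where $\omega=e_3+\nu$, $\omega_r=e_3-p$ and $\alpha_r=-\dot p-e_3\times p$. Since $H=2I$ and $C=\diag(0,2\omega^\times)$, the kinematics and \eqref{eq:loop} become
\begin{equation}
\begin{aligned}
\dot{\tilde x}&=-\tilde x-e_3\times\tilde x+s_\ell,&\qquad \dot E&=\nu^\times E,\\
\dot s_\ell&=-s_\ell-e_3\times s_\ell+\Delta_\ell,&\dot\sigma&=-\sigma-(e_3+\omega)\times\sigma+\Delta,
\end{aligned}
\label{eq:rot}
\end{equation}
where $(\Delta_\ell,\Delta)=\frac12\sum_i(Y_o\tilde o_i+Y_i\tilde r_i)$. Write $\frac12(\tilde o_1+\tilde o_2)=(\bar m,\bar c,\bar J)$, and put $\bar h=E\bar c$ and $\bar G=E\bar JE^T$. By \eqref{eq:HCM},
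\begin{equation}
\begin{aligned}
\Delta_\ell&=-\bar mu+\bar h\times\alpha_r+\omega\times(\bar h\times\omega_r),\\
\Delta&=\bar G\alpha_r+\omega\times\bar G\omega_r-\tfrac12\textstyle\sum_i(E\tilde r_i)\times f_i\\
&\qquad+\big[\bar h\times u+\omega\times(\bar h\times\tilde x)-(\bar h\times u)\times\omega_r\big],\\
f_i&=-\hat m_iu+(E\hat c_i)\times\alpha_r+\omega\times\big((E\hat c_i)\times\omega_r\big)-s_\ell.
\end{aligned}
\label{eq:Delta}
\end{equation}
The adaptation laws keep their form, because $s$ and the columns of the regressors are rotated together. The closed loop is thus smooth and autonomous. At $z_*$ we have
\[
\bar m=0,\qquad\bar h=0,\qquad\bar G=D:=\diag(0,-5,3),\qquad f_1=-f_2=e_1.
\]

\emph{Step 2: A manifold of equilibria.}
Let $\phi=-e_1^Tp$. Near $E_*$ the axis of $E$ is close to $\pm e_1$, so there the conditions $\phi=0$, $p=0$ and $\theta=\pi$ are equivalent. For $E=\exp(\delta^\times)E_*$, taking the skew part of $\delta^\times E_*$ gives
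\begin{equation}
p=-\delta_1e_1+O(|\delta|^2).
\label{eq:p}
\end{equation}
With $\Pi=\diag(1,1,0)$, define the following functions of $E$ and the estimates:
\[
w_\ell=\Pi\bar h,\qquad w=e_3\times\bar Ge_3-\tfrac12\sum_i(E\tilde r_i)\times(\Pi E\hat c_i).
\]
Wherever $\tilde x$, $s$ and $p$ vanish, we have $u=\nu=\alpha_r=0$ and $\omega=\omega_r=e_3$, so \eqref{eq:Delta} reduces to $(\Delta_\ell,\Delta)=(w_\ell,w)$. Drop the third component of $w_\ell$, which is always zero, and set
\[
\xi=(\tilde x,s_\ell,\sigma,\phi,w_\ell,w)\in\mathbb R^{15}.
\]
Then $\xi(z_*)=0$, and every nearby state with $\xi=0$ is an equilibrium with $\theta=\pi$.

At $z_*$ the regressors act on arbitrary arguments by
\[
Y_o\,(m,c,J)=(c_x,-c_y,0,-J_{yz},-J_{xz},0),\qquad Y_1a=-Y_2a=(0,0,0,0,a_z,-a_y).
\]
Consequently,
\begin{equation}
\tfrac12\sum_i\big(Y_oY_o^T+Y_iY_i^T\big)=\diag(1,1,0,1,2,1).
\label{eq:gram}
\end{equation}
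The derivatives of $(w_\ell,w)$ with respect to $\hat o_i$ and $\hat r_i$ at $z_*$ are $\frac12Y_o$ and $\frac12Y_i$. By \eqref{eq:gram} they have joint rank five. The other ten components of $\xi$ do not involve the estimates, and their differentials are independent by \eqref{eq:p}. Hence $\xi$ extends to local coordinates $(\xi,\eta)$ centered at $z_*$.

\emph{Step 3: The linearization.}
Let $\simeq$ denote equality up to $O(|z-z_*|^2)$. From \eqref{eq:p} and $\dot\delta\simeq\nu$ we get
\[
p\simeq-\phi e_1,\qquad\nu\simeq(\sigma_1+\phi,\sigma_2,\sigma_3),\qquad\dot\phi\simeq\nu_1,\qquad\alpha_r\simeq(\nu_1,\phi,0).
\]
The bracket in \eqref{eq:Delta} is of second order, and $De_1=0$. Therefore $\Delta_\ell\simeq w_\ell$ and
\begin{equation}
\Delta\simeq w+D\alpha_r+\nu\times De_3\simeq w+(3\sigma_2,\,-3\sigma_1-8\phi,\,0).
\label{eq:lin1}
\end{equation}
The pair $(w_\ell,w)$ changes through the estimates and through $E$. By \eqref{eq:laws} and \eqref{eq:gram}, the estimates contribute $-\diag(1,1,0,1,2,1)s$ to first order. Since $\bar c$ and $\tilde r_i$ vanish at $z_*$, the motion of $E$ contributes only through $\bar G$, adding $e_3\times(\nu^\times D-D\nu^\times)e_3=(8\nu_1,3\nu_2,0)$ to $\dot w$. Thus
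\begin{equation}
\dot w_\ell\simeq-\Pi s_\ell,\qquad\dot w\simeq(8\phi+7\sigma_1,\ \sigma_2,\ -\sigma_3).
\label{eq:lin2}
\end{equation}
Combining \eqref{eq:rot}, \eqref{eq:lin1} and \eqref{eq:lin2}, the linearized equation $\dot\xi=A\xi$ splits into three systems:
\begin{gather}
\dot{\tilde x}=-(I+e_3^\times)\tilde x+s_\ell,\qquad\dot s_\ell=-(I+e_3^\times)s_\ell+w_\ell,\qquad\dot w_\ell=-\Pi s_\ell;\label{eq:b1}\\
\dot\sigma_3=-\sigma_3+w_3,\qquad\dot w_3=-\sigma_3;\label{eq:b2}\\
\frac{d}{dt}\begin{bmatrix}\phi\\\sigma_1\\\sigma_2\\w_1\\w_2\end{bmatrix}
=\begin{bmatrix}1&1&0&0&0\\0&-1&5&1&0\\-8&-5&-1&0&1\\8&7&0&0&0\\0&0&1&0&0\end{bmatrix}
\begin{bmatrix}\phi\\\sigma_1\\\sigma_2\\w_1\\w_2\end{bmatrix}.\label{eq:b3}
\end{gather}

\emph{Step 4: The eigenvalues.}
System \eqref{eq:b1} is block triangular. The blocks of $\tilde x$ and of the vertical part of $s_\ell$ have eigenvalues with real part $-1$. Its other eigenvalues $\zeta$ satisfy $\zeta+1/\zeta=-1\pm\sqrt{-1}$, and those of \eqref{eq:b2} satisfy $\zeta+1/\zeta=-1$. All of these have negative real part, because $\operatorname{Re}(\zeta+1/\zeta)=(1+|\zeta|^{-2})\operatorname{Re}\zeta$.

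The characteristic polynomial of \eqref{eq:b3} is
\[
(\zeta^3-8\zeta-1)(\zeta^2+\zeta-1)+5\zeta^2(5\zeta+3)=\zeta^5+\zeta^4+16\zeta^3+6\zeta^2+7\zeta+1.
\]
The rows of its Routh array are
\[
(1,16,7),\quad(1,6,1),\quad(10,6),\quad(\tfrac{27}{5},1),\quad(\tfrac{112}{27}),\quad(1).
\]
Their first entries are positive, so these roots also have negative real part. By Lemma~\ref{lem:LM}, solutions starting near $z_*$ stay near it and have $\phi\to0$. Hence $\theta\to\pi$.
\end{proof}

In this task the initial conditions that lead to tracking are neither dense nor of full measure, so both meanings of ``almost all'' used in \cite{CSS} fail. They also fail if the initial estimates are fixed at those of $z_*$ and only $q(0),\dot q(0)$ vary. The estimates $\hat J_i$ are indefinite. This is permitted by \cite[Theorem~2]{CSS}, and the simulations there draw the initial estimates from a centered Gaussian.

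The first row of \eqref{eq:b3} shows why studying the surface $s=0$ is misleading. There $\dot\phi\simeq\phi$, and the half-turns repel. But the surface is not invariant when the estimates are wrong. The inertia error feeds $\phi$ back into $\sigma$, and here that feedback is stabilizing.

\section{Concluding Remarks}
For bounded references with bounded derivatives, expanding one square replaces the whole analysis of the reduced dynamics. It gives boundedness and an explicit region of convergence for the controller of \cite{CSS}, and almost global tracking once the attitude error is rescaled. Theorem~\ref{thm:counter} shows that in $SE(3)$ some change to the statement or to the controller is unavoidable.

Our counterexample uses a moving reference, three-dimensional rotation and an indefinite inertia estimate. We have not decided whether the original controller converges almost globally for planar tasks, for constant references, or from zero or physically consistent initial estimates.

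\appendix[Proof of the Matrix Properties]
These properties are standard and also appear in \cite{CSS}. We verify them so that the proof of Theorem~\ref{thm:main} is self-contained.

\begin{lemma}
The matrix $H$ in \eqref{eq:HCM} is uniformly positive definite, and $\dot H=C+C^T$.
\end{lemma}

\begin{proof}
The quadratic form of $H$ at $(a,b)$ equals $m|a+(Rr_p)\times b|^2+b^TRJ_{cm}R^Tb$, which is positive unless $a=b=0$. Uniformity follows from the compactness of $SO(3)$.

The upper left blocks of $\dot H$ and $C+C^T$ are zero. The upper right block of $C+C^T$ is $\omega^\times h^\times-h^\times\omega^\times=(\omega\times h)^\times=\dot h^\times$, and its lower right block is $\omega^\times G-G\omega^\times=\dot G$. The remaining blocks agree by symmetry.
\end{proof}

\end{document}
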